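# Asymptotically Filter Equivariant Functions

Claude

*Autonomous unpublished manuscript*

### A rigidity theorem for length-general extrapolation over finite alphabets

**Abstract.** How much of a symmetry can be given up before it stops supporting extrapolation? Filter equivariant list functions are determined by their behaviour on small sublists, but this symmetry is too strict for tasks such as ripple-carry addition. We study list functions that read labels from a finite alphabet and treat all other data parametrically, and we ask for filter equivariance only in the limit. Uniformly over inputs of length $n$ and pairs of their elements, only $o(n)$ single-element removals may disturb the part of the output that comes from the pair. Our main result is that the number of such removals must then be *bounded*. Although we assume nothing about computability, these functions are exactly the transductions definable in the fragment $\Delta_2$ of first-order logic. They include ripple-carry addition. Those with bound $k$ are recovered by majority amalgamation from their values on lists of length at most $2k+2$, which is optimal in general. Finally, their compositions are exactly the first-order transductions.

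## 1 Introduction

A person who has learned to add short numbers can add long ones. We would like to explain this kind of extrapolation through a property of the *task*, without first choosing a machine to carry it out.

Lewis et al. [LGD+25] proposed such a property: a list function should commute with $\mathsf{filter}$. Their amalgamation algorithm then rebuilds any output from the outputs on sublists with two unique elements. This accounts for $\mathsf{reverse}$ and $\mathsf{sort}$, but it misses addition, where removing a column can destroy a carry. They ask for a higher-order theory that covers carries, and for classes of functions determined by larger sublists.

Our starting point is that addition breaks the symmetry very rarely. For any given digit of a sum, at most one of the other columns changes that digit when removed. We therefore allow exceptions, and require only that their proportion vanish as lists grow. One might expect this to admit a wide range of behaviours, with $\log n$, $\sqrt n$ or $n/\log n$ exceptions. For functions that read a finite alphabet of labels and are $\mathsf{map}$-equivariant in the remaining data, we prove the following.

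- **Rigidity** (Theorem 4.6). If the worst-case number of exceptions is $o(n)$, then it is $O(1)$. This happens exactly for the $\Delta_2$-transductions. In particular, the symmetry forces a function to be finite-state.
- **Extrapolation** (Theorem 5.1). Functions with at most $k$ exceptions are recovered from lists of length at most $2k+2$, by a single voting rule. For addition, six columns suffice.
- **Composition** (Theorem 6.1). A function splits into finitely many steps with this symmetry exactly when it is a first-order transduction.

Recent guarantees for length generalisation begin with a class of machines, such as automata of a given size [CML25] or programs modelling transformers [YBZ+26, YVB+26]. Here the class of machines is a conclusion. The closest gap theorem we know is due to Aaronson, Grier and Schaeffer [AGS19]: the sensitivity of a *regular* language to *substitutions* is bounded or linear. Regularity is essential there, as the parity of the first $\lfloor\sqrt n\rfloor$ bits shows. For removals, we will derive it. The block cancellation theorem of [EPR81] also derives regularity from removals, but its hypothesis already contains a uniform constant.

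## 2 Symmetries with exceptions

### 2.1 Labels and payloads

To add numbers, a function has to inspect its elements. We therefore split each element into a *label*, which may be read, and a *payload*, which may only be moved, copied or dropped. Label sets are finite, except where Section 4.4 says otherwise.

**Definition 2.1.** A **natural list function** is a family $f:[\Sigma\times a]\to[\Gamma\times a]$ that commutes with $\mathsf{map}\,(\mathrm{id}\times\psi)$ for every $\psi:a\to b$.

When $\Sigma$ and $\Gamma$ have one element, these are the $\mathsf{map}$ equivariants of [LGD+25]. As in that paper, naturality lets us take the payloads to be the input positions. Thus $f$ is an arbitrary assignment, to each word $w\in\Sigma^*$, of a list $f(w)$ of *items*. Each item has a label in $\Gamma$ and an *origin*, which is a position of $w$. This is Bojańczyk's notion of a transduction with origin information [Boj14]. Equality of outputs always includes origins.

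For a set $S$ of positions, $w|_S$ is the sublist on $S$, whose positions keep their names. Likewise, $f(w)|_S$ keeps the items with origin in $S$. We write $w-t$ for $w$ with position $t$ removed. Equivariance to filters on payloads now reads
$$f(w|_S)=f(w)|_S .$$

A **query** is a set $Q$ of one or two positions, and $f(w)|_Q$ is the **view** at $Q$.

**Lemma 2.2.** *The list $f(w)$ is determined by its views.*

**Proof:** The view at $\{i\}$ lists the items of origin $i$. The view at $\{i,j\}$ says how they interleave with those of origin $j$. So we know all items and the order of any two. $\Box$

### 2.2 How many exceptions should we allow?

**Definition 2.3.** A position $t\notin Q$ is an **exception** for $(w,Q)$ if
$$f(w-t)|_Q\ne f(w)|_Q .$$
Let $s_f(n)$ be the largest number of exceptions for any $(w,Q)$ with $|w|\le n$. We call $f$ **asymptotically filter equivariant** (AFE) if $s_f(n)=o(n)$. The **order** of $f$ is $\sup_n s_f(n)$.

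An exception is a removal for which the equivariance equation fails in a way that is visible at $Q$. By Lemma 2.2, and by removing positions one at a time, order zero is exactly filter equivariance.

One way to have few exceptions is for each view to have a small reason.

**Definition 2.4.** A set $C$ of positions is a **core** for $(w,Q)$ if $f(w|_S)|_Q=f(w)|_Q$ for every $S\supseteq Q\cup C$.

We take this notion from Sankaran et al. [SAM+12]. A core contains every exception, so cores of size at most $k$ give order at most $k$. A core also controls the removal of arbitrarily many elements at once, whereas the AFE condition concerns single removals.

## 3 Analysing asymptotic filter equivariants

A few examples show what the exceptions buy us.

- The functions $\mathsf{reverse}$ and $\mathsf{inflate}\ m$ have order zero. So do relabelling, filtering by label and stable sorting by label.
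- The function $\mathsf{nub}$, which keeps the first occurrence of each label, has order at most two. The first occurrences of the labels at $Q$ form a core.
- Reversing each word of a sentence has order at most one. A core consists of a separator between the queried positions, if there is one.
- **Ripple-carry addition** has order at most two. The input lists pairs of decimal digits, least significant first, and each column outputs its digit of the sum. (A final zero column receives any overflow.) The carry into a column is decided by the nearest earlier column whose digits do not sum to $9$, and is zero if there is none. These columns form a core.

On the other hand, $\mathsf{triangle}$, which repeats the $i$th element $i$ times, is not AFE. Every earlier position is an exception for the last one.

AFEs are closed under pointwise concatenation, since an exception for the concatenation is an exception for one of its two parts. They are not closed under composition.

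**Example 3.1.** Adding *three* numbers is a composite of two functions of order at most two. Consider $2m$ columns whose sums are $19,8,19,8,\ldots,19,8$. The outgoing carries alternate $1,0$, and the last digit is $9$. If any column of sum $8$ other than the last is removed, the later carries alternate $2,1$, and the last digit becomes $0$. There are at least $m-1$ exceptions, so this function is not AFE.

We return to composites in Section 6.

## 4 Characterising asymptotic filter equivariants

Fix an AFE function $f$, and write $s=s_f$. We encode $(w,Q)$ as a *marked word*, by marking the letters at $Q$. Let $F$ send a marked word to its view, with the origins renamed $1,2$ from left to right. Exceptions are then the unmarked letters whose removal changes $F$.

A *context* is a pair $(u,v)$ such that $uv$ is a marked word. It *separates* two unmarked words $x,y\in\Sigma^*$ if $F(uxv)\ne F(uyv)$. Write $x\sim y$ if no context separates them. This equivalence relation is compatible with concatenation. We do not yet know that it has finitely many classes.

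### 4.1 Absorbing words

Many exceptions give a contradiction only if they occur in a short enough word. So we first show that separating contexts can be shortened, even while chosen letters are protected.

**Lemma 4.1.** *There is a function $r(N)=o(N)$ with the following property. Suppose $(u,v)$ separates $x$ and $y$, where $|y|\le|x|$, and let $P$ be a set of unmarked positions of $uv$. By removing unmarked positions outside $P$, one can obtain a separating context in which at most $r(|x|+|P|)$ such positions remain.*

**Proof:** Remove these positions one at a time, for as long as some removal leaves a separating context. Suppose we stop at $(u',v')$, with $h$ of them left. Each is an exception for $u'xv'$ or for $u'yv'$, since otherwise we could remove it. With $N=|x|+|P|$, this gives
$$h\le 2s(N+2+h). \tag{1}$$
For each $0<\epsilon\le 1/4$ there is a constant $c_\epsilon$ such that $s(n)\le\epsilon n+c_\epsilon$ for all $n$. Hence (1) implies $h\le4\epsilon(N+2)+4c_\epsilon$. Let $r(N)$ be the largest $h$ satisfying (1). $\Box$

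Let $\operatorname{alph}(x)$ be the set of labels occurring in $x$.

**Lemma 4.2.** *For each $B\subseteq\Sigma$ there is a word $E$ with $\operatorname{alph}(E)=B$ and $EE\sim E$.*

**Proof:** We use induction on $|B|$, starting with the empty word. Let $c\in B$, and let $e$ be the word obtained for $B\setminus\{c\}$. Put
$$x_m=e(ce)^m .$$
Since $ee\sim e$, removing any one of the $m$ letters $c$ from $x_m$ gives a word equivalent to $x_{m-1}$.

Suppose $x_m\not\sim x_{m-1}$. Lemma 4.1, with $P=\emptyset$, gives a separating context $(u,v)$ of length at most $2+r(|x_m|)$. The word $ux_mv$ has length $O(m)$, and all $m$ of those letters are exceptions. As $s(n)=o(n)$, this is possible for only finitely many $m$.

Consequently, for large $m$ we have $x_mx_m\sim x_{2m}\sim x_m$. Take $E=x_m$ for such an $m\geq1$. $\Box$

Two copies of this word absorb anything over $B$ that is placed between them.

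**Lemma 4.3.** *If $EE\sim E$ and $\operatorname{alph}(y)\subseteq\operatorname{alph}(E)$, then $EyE\sim E$.*

**Proof:** The word $y$ is obtained from $E^{|y|}$ by removing letters, and $E\,E^{|y|}E\sim E$. It therefore suffices to prove that if $EzE\sim E$, and $z'$ is $z$ with one letter removed, then $Ez'E\sim E$.

Suppose that $(u,v)$ separates $Ez'E$ from $E$. For every $m$ we have $E(zE)^m\sim E$. Removing the chosen letter from any one copy of $z$ gives
$$E(zE)^i\;z'\;E(zE)^{m-1-i}\ \sim\ Ez'E .$$
So $uE(zE)^mv$ has at least $m$ exceptions. Its length is $O(m)$, which is impossible for large $m$. $\Box$

An arbitrary long word need not contain $E$ as a contiguous factor. The next lemma deals with this by shortening a context until copies of $E$ appear. For nonempty $B$, call a word over $B$ **$d$-full** if it is a concatenation of $d$ words that each contain every label of $B$.

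**Lemma 4.4.** *There is a $d\ge1$ such that, for every nonempty $B\subseteq\Sigma$, all $d$-full words $p,q$ over $B$ and all $y\in B^*$,*
$$pyq\sim pq .$$

**Proof:** There are finitely many $B$, and increasing $d$ weakens the statement, so we may fix $B$. Take $E$ from Lemma 4.2. Since $r(N)=o(N)$, we can choose $m$ with
$$r(2m|E|+1)<m .$$
Put $d=m|E|$. Appending labels of $B$ to a $d$-full word leaves it $d$-full, so it is enough to treat the case where $y$ is a single letter.

Suppose $(u,v)$ separates $pyq$ from $pq$. Then $(up,qv)$ separates $y$ from the empty word. Each of $p$ and $q$ contains $E^m$ as a sublist, since we can choose one letter from each of its $d$ factors. Let $P$ consist of these two occurrences, and apply Lemma 4.1. We obtain a separating context $(u'p',q'v')$ in which each of $p'$ and $q'$ is $E^m$ with fewer than $m$ labels of $B$ inserted.

An insertion interrupts at most one copy of $E$. Hence $p'=p_1Ep_2$ and $q'=q_1Eq_2$, with $p_2,q_1\in B^*$. By Lemma 4.3,
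$$p'yq'=p_1\,E(p_2yq_1)E\,q_2\ \sim\ p_1Eq_2\ \sim\ p_1\,E(p_2q_1)E\,q_2=p'q' .$$
This contradicts separation. $\Box$

### 4.2 Skeletons

We now extract a bounded sublist that carries all the information in a word. The construction is a form of arch factorisation [Héb91], and it resembles the turtle programs of [STV01].

**Lemma 4.5.** *Let $d$ be as in Lemma 4.4. Every word $x$ has a set $K(x)$ of at most $(2d+1)^{|\operatorname{alph}(x)|}-1$ positions such that $x|_S\sim x$ whenever $S\supseteq K(x)$. This **skeleton** depends only on $x$ and $d$.*

**Proof:** We use induction on the size of $B=\operatorname{alph}(x)$. The empty word has an empty skeleton.

Otherwise put $i_0=0$. For $t=1,\ldots,d$, let $i_t$ be the least position such that the factor $x(i_{t-1},i_t]$ contains all of $B$, stopping early if there is none. Define $j_1>j_2>\cdots$ in the same way from the right. These at most $2d$ *cut positions* divide the rest of $x$ into at most $2d+1$ pieces.

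Let $K(x)$ consist of the cut positions and the skeletons of all pieces whose alphabet is smaller than $B$. Its size is at most
$$2d+(2d+1)\big((2d+1)^{|B|-1}-1\big)=(2d+1)^{|B|}-1 .$$

Let $S\supseteq K(x)$. By induction, restricting a piece with a smaller alphabet to $S$ gives an equivalent word. If all pieces have smaller alphabets, we are done.

Suppose instead that some piece $y$ has alphabet $B$. Each factor $x(i_{t-1},i_t)$ misses a label of $B$, so $y$ lies after all the $i_t$. Moreover, all $d$ of them exist, since otherwise $y$ would supply another. The same holds from the right. Thus $x=pyq$, where $p$ ends at $i_d$ and $q$ begins at $j_d$. Both are $d$-full, and all their pieces have smaller alphabets. Induction and Lemma 4.4 give
$$x|_S\ \sim\ p\,(y|_S)\,q\ \sim\ pq\ \sim\ x . \qquad\Box$$

### 4.3 Logical characterisation of AFEs

We use first-order formulas on nonempty words, with the order $<$ and a predicate for each label. A natural list function is a **first-order transduction** if only finitely many views occur, up to renaming origins, and each statement "the view at $Q$ is $\gamma$" is expressed by a formula whose free variables list $Q$.

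This is the usual notion, with origins. The customary formulas for the labels and order of output items are Boolean combinations of these formulas, and conversely.

The function is a **$\Delta_2$-transduction** if each formula can be written both in the form $\exists^*\forall^*$ and in the form $\forall^*\exists^*$. The first requirement implies the second, because having one view means having none of the finitely many others.

We can now prove our main result.

**Theorem 4.6.** *For a natural list function $f$ over finite label sets, the following are equivalent:*

1. *$f$ is asymptotically filter equivariant;*
2. *$f$ has finite order;*
3. *there is a constant $c$ such that every $(w,Q)$ has a core of size at most $c$;*
4. *$f$ is a $\Delta_2$-transduction.*

**Proof:** We have already seen (3) $\Rightarrow$ (2), and (2) $\Rightarrow$ (1) is immediate.

(1) $\Rightarrow$ (3). The query cuts $w$ into at most three unmarked factors. Let $C$ be the union of their skeletons. If $S\supseteq Q\cup C$, restricting to $S$ replaces each factor by an equivalent word, by Lemma 4.5. Making these replacements in turn leaves the view unchanged.

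The remaining two implications follow the argument of [SAM+12, Lemma 9 and Theorem 7].

(3) $\Rightarrow$ (4). Every view already occurs on a word of length at most $c+2$, so there are finitely many. For a view $\gamma$, consider the formula
$$\exists x_1\ldots x_c\ \forall y_1\ldots y_c:\quad f\big(w|_{Q\cup\{x_1,\ldots,x_c,y_1,\ldots,y_c\}}\big)\big|_Q=\gamma .$$
The inner condition depends only on the labels and relative order of the named positions, so it can be written without quantifiers. If the view at $Q$ is $\gamma$, the formula holds with the $x_i$ listing a core, padded with an element of $Q$. Conversely, if the formula holds, letting the $y_i$ list a core shows that the view is $\gamma$.

(4) $\Rightarrow$ (3). Take the $\exists^*\forall^*$ formula for the actual view, and choose witnesses for its existential variables. The universal part stays true in every sublist containing $Q$ and the witnesses. So the witnesses form a core. $\Box$

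For a language $L\subseteq\Sigma^+$, let $f_L$ return its input if the labels spell a word of $L$, and the empty list otherwise. Applying the theorem to $f_L$ gives a statement about arbitrary languages.

**Corollary 4.7.** *Let $L\subseteq\Sigma^+$, with $\Sigma$ finite. Let $s_L(n)$ be the largest number of single-letter removals that change the membership of one word of length at most $n$. Then*
$$s_L(n)=o(n)\iff s_L(n)=O(1)\iff L\text{ is definable in }\Delta_2 .$$

**Proof:** The exceptions of $f_L$ are the positions outside $Q$ whose removal changes membership. So $s_L$ and $s_{f_L}$ differ by at most two. A word lies in $L$ exactly when some position has a nonempty view, and outside $L$ exactly when some position has an empty view. Conversely, membership and the labels at $Q$ determine the view. Hence $f_L$ is a $\Delta_2$-transduction exactly when $L$ is definable in $\Delta_2$. $\Box$

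The $\Delta_2$ languages are those whose syntactic monoid lies in the variety $\mathbf{DA}$ [PW97], and also those definable with two first-order variables [TW98]. Every language outside this class, and in particular every non-regular language, therefore has arbitrarily long words on which a fixed positive fraction of the removals change the answer.

### 4.4 Can the hypotheses be weakened?

The proportion of exceptions has to tend to zero. No fixed tolerance will do.

**Lemma 4.8.** *For each $\epsilon>0$ there is a language $L$ over two labels with $0<\limsup_n s_L(n)/n\le\epsilon$.*

**Proof:** Let $\ell\ge4$ and $N=2^\ell$. Take a binary word $z$ of length $N$ whose factors of length $\ell$ are all distinct, such as a prefix of a de Bruijn word. Its runs of equal letters have length at most $\ell$. Let $L$ consist of the words containing $z$ as a factor.

For every $d$, the word $(01)^dz(01)^d0$ lies in $L$, and $(01)^{2d}0$ does not. Marking the last letter shows that $f_L$ violates Lemma 4.4. So it is not AFE, and the limit superior is positive.

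If $w\in L$, at most $N$ removals change membership. If $w\notin L$, each such removal turns a factor of length $N+1$ into $z$. Call this factor a *window*. The removals that turn a given window into $z$ lie in one run, so there are at most $\ell+1$ of them.

Suppose two windows start $\delta$ positions apart, where $2\le\delta\le N+1-3\ell$, and choose a removal for each. Their overlap has length at least $3\ell$, so it contains $\ell$ consecutive positions avoiding both removals. This factor occurs in $z$ at two offsets that differ by at least $\delta-1$, which is impossible. Hence any $N-3\ell$ consecutive positions contain the starts of at most two windows, and
$$\limsup_n \frac{s_L(n)}n\le\frac{2(\ell+1)}{2^\ell-3\ell}.$$
This tends to zero with growing $\ell$. $\Box$

Definitions 2.1, 2.3 and 2.4 also make sense for infinite label sets. There we can prove a smaller gap, and the implication from (2) to (3) fails.

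**Lemma 4.9.** *Over any label sets, if $(s_f(n)+1)^2+1<n$ for all large $n$, then $f$ has finite order. Over an infinite label set, there is a function of order at most three whose cores have no bound on their size.*

**Proof:** Suppose $(w,Q)$ has exceptions $t_1,\ldots,t_k$. Keeping $Q$ and these positions, pass to a minimal sublist $w'$ in which they are all still exceptions, and let $n=|w'|$. Removing any other position changes the view in one of the $k+1$ words $w',w'-t_1,\ldots,w'-t_k$. Since $k\le s_f(n)$,
$$n\le2+k+(k+1)s_f(n)\le(s_f(n)+1)^2+1 .$$
So $n$ is bounded, and hence so is $k$.

For the second claim, let the labels be the players of a tournament that contains every finite tournament. Let $L$ consist of the words in which some label present beats all the other labels present, and consider $f_L$. If $w\in L$, the only possible exception is a sole occurrence of the winner. If $w\notin L$, each exception is the sole occurrence of the only label beating some other label. At most three players can have at most one loss each, so there are at most three exceptions.

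For each $c\geq1$, there is a finite tournament in which every set of at most $c$ players is beaten by a common player [Erd63]. A word listing its players is outside $L$, but any $c$ of its positions extend to a sublist in $L$. So it has no core of size at most $c-2$. $\Box$

## 5 Amalgamation

We now turn the characterisation into an extrapolation rule. Suppose we are given the values of $f$, including origins, on all words of length at most $m$, where $m\ge2$. Define
$$
\mathsf{amal}_m(w,Q)=
\begin{cases}
f(w)|_Q & |w|\le m,\\
\text{the strict majority of }\ \mathsf{amal}_m(w-t,Q)\ \text{ over } t\notin Q & |w|>m .
\end{cases}
$$
If there is no strict majority, the rule reports failure. The views are then assembled by Lemma 2.2. The voting argument below is that of Gopalan et al. for Boolean functions of low sensitivity [GNS+16].

**Theorem 5.1.** *Let $f$ be a natural list function of order at most $k$. For every $m\ge2k+2$, the rule $\mathsf{amal}_m$ returns all views of $f$ correctly. In particular, two functions of order at most $k$ that agree on all words of length at most $2k+2$ are equal. With three input labels, this length is optimal for every $k$.*

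**Proof:** Use induction on $|w|$. If $|w|>m$, there are at least $2k+1$ votes. By induction, the vote of $t$ is $f(w-t)|_Q$. This equals $f(w)|_Q$ for all but at most $k$ positions $t$.

For optimality, use labels $a,b,c$, and write $\#a$ and $\#b$ for the numbers of occurrences of $a$ and $b$. Let $f$ and $g$ both output the elements labelled $c$. The function $f$ reverses them exactly when $\#a\ge k$. The function $g$ reverses them exactly when $\#a\ge k$ and $\#b<k$.

For either function, a nonempty set of exceptions consists of all the $a$'s, with $\#a=k$, or of all the $b$'s, with $\#b=k$. So both have order at most $k$. They differ exactly on the words with at least $k$ letters $a$, at least $k$ letters $b$ and at least two letters $c$. $\Box$

The function $f$ in this proof has order exactly $k$, so the hierarchy of orders is strict. At $k=0$ we recover the length-two extrapolation of natural filter equivariants from [LGD+25]. At $k=2$ we obtain an account of our opening example: *addition is the only function of order at most two that agrees with addition on inputs of up to six columns.* The rule does not need to know $k$, and by Theorem 4.6 it recovers every AFE once $m$ is large enough.

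With longer examples, the voting can be replaced by a single lookup.

**Theorem 5.2.** *Fix a finite $\Sigma$ and $k\ge1$, and put $d=(2k+1)(k+1)^{|\Sigma|}$. Every $(w,Q)$ has a set $S\supseteq Q$ of at most $3(2d+1)^{|\Sigma|}$ positions such that*
$$f(w)|_Q=f(w|_S)|_Q$$
*simultaneously for all natural list functions $f$ of order at most $k$ with input labels $\Sigma$.*

**Proof:** We follow the constants in Section 4. Inequality (1) gives $r(N)\le2k$. In Lemma 4.2 we have $x_m\sim x_{m-1}$ for every $m>k$, so we may take $E=x_k$. Then $|E|+1=(k+1)(|e|+1)$, and hence $|E|<(k+1)^{|B|}$. In Lemma 4.4 we may take $m=2k+1$, so the stated $d$ works for every such $f$. Let $S$ be $Q$ together with the skeletons of the at most three factors that it cuts out. $\Box$

## 6 Composing asymptotic filter equivariants

Example 3.1 lost the symmetry, but writing down an intermediate sum restores it at each step. We now determine which tasks can be repaired in this way.

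First-order transductions have been described by combinators in [BDK18]. The next theorem describes them by a symmetry. Its proof uses the register construction of [Boj14], with the registers ordered by age.

We also need Kamp's theorem [Kam68]: on finite words, every first-order formula with one free variable is equivalent to a formula built from labels using Boolean operations and the strict operators *since* and *until*. Here "$\phi$ since $\psi$" holds at $t$ if $\psi$ holds at some $t'<t$ and $\phi$ holds at all positions strictly between them. The operator *until* is its mirror image.

**Theorem 6.1.** *A natural list function over finite label sets is a composite of finitely many AFEs, with finite intermediate label sets, if and only if it is a first-order transduction.*

**Proof:** Every AFE is a first-order transduction, by Theorem 4.6. These transductions are closed under composition, by substituting formulas into formulas.

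Conversely, let $f$ be a first-order transduction. It has finitely many views, so each origin has at most $b$ items for some constant $b\geq1$. Write $(i,p)$ for the $p$th item of origin $i$. A *$t$-block* is a maximal nonempty interval of $f(w)$ all of whose items have origin at most $t$.

*There are boundedly many blocks.* Let $\rho$ bound the quantifier ranks of the formulas defining $f$. The rank-$\rho$ type of a word with a distinguished position records which formulas of rank at most $\rho$ hold there, and there are finitely many such types. Suppose $i$ and $i'$ have the same type in the prefix $w[1,t]$. By composition of Ehrenfeucht–Fraïssé games, the views at $\{i,j\}$ and $\{i',j\}$ agree, up to renaming, for every $j>t$. So no item of later origin separates $(i,p)$ from $(i',p)$, and they lie in the same $t$-block. The number of $t$-blocks is therefore at most a constant $R$.

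Order items lexicographically by $(i,p)$, and number the $t$-blocks in the order of their least items. Each $t$-block is a concatenation of $(t-1)$-blocks and items of origin $t$. If old block $\alpha$ lies in new block $\beta$, then $\beta\le\alpha$. Indeed, the least items of new blocks $1,\ldots,\beta$ are no greater than the least item of old block $\alpha$. They are thus the least items of $\beta$ distinct old blocks, each numbered at most $\alpha$.

*The output can be assembled by an AFE.* An *instruction* is a tuple $(z_1,\ldots,z_R)$ of words over $\Gamma\cup\{X_1,\ldots,X_R\}$ such that:

- at most $b$ letters of $\Gamma$ occur in total;
- each $X_\alpha$ occurs exactly once, in a word $z_\beta$ with $\beta\le\alpha$.

There are finitely many instructions. Executing one at position $t$ simultaneously sets each register $\beta$ to $z_\beta$, where $X_\alpha$ stands for the old contents of register $\alpha$ and the new letters have origin $t$. Let $\mathsf{run}$ execute an arbitrary list of instructions, starting from empty registers, and return register $1$.

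For a query $Q$, at most $2b$ items are created with origin in $Q$, and each changes register at most $R-1$ times. Let $C$ be the set of positions at which one of them changes register. Consider the register contents restricted to origins in $Q$. Their next value depends only on their current value and the instruction being executed at that position. An instruction outside $Q\cup C$ leaves them unchanged. Any set of such instructions can therefore be omitted. So $C$ is a core of size at most $2b(R-1)$, and $\mathsf{run}$ is AFE.

Let $\iota_t$ be the instruction that builds the $t$-blocks of $f(w)$ from its $(t-1)$-blocks, with block $\alpha$ held in register $\alpha$. If old register $\alpha$ is empty, we append $X_\alpha$ to $z_\alpha$. After the last position, register $1$ holds all of $f(w)$. Hence $f=\mathsf{run}\cdot\mathsf{annotate}$, where $\mathsf{annotate}$ replaces the label at $t$ by $\iota_t$.

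*The annotation is a composite of AFEs.* For each instruction $\iota$, the condition $\iota_t=\iota$ is a first-order property of $t$. To see this, note that the order of output items is definable. So are membership in a common block and, since $R$ is fixed, the number of a block. The instruction is specified by the labels of the new items and by the destinations and order of boundedly many old blocks and new items.

Apply Kamp's theorem to these conditions. Add the truth values of the resulting subformulas to the labels, one subformula at a time, treating earlier truth values as ordinary label bits. A Boolean step is a relabelling, and so has order zero. The value of "$\phi$ since $\psi$" is decided by the nearest earlier position whose bits satisfy $\psi\vee\neg\phi$, and is false if there is none. This step therefore has cores of size at most two on every input, and so does an *until* step. A final relabelling produces $\iota_t$. $\Box$

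## 7 Conclusions and Further Work

Over finite label sets, relaxing filter equivariance to an asymptotic condition leads to one precise class of natural list functions. Its members have boundedly many exceptions and bounded cores, they are definable in $\Delta_2$, and they are recovered from finitely many examples. The class contains addition, and its composites are all the first-order transductions.

We have not settled the gap for infinite label sets. Lemma 4.9 excludes unbounded growth below roughly $\sqrt n$, but the range from there to $o(n)$ remains open. Our proof builds absorbing words by induction on the alphabet, so a different idea is needed. The same question can be asked for removing nodes from trees.

Majority amalgamation needs only that fewer than half of the votes be wrong on long lists. By Lemma 4.8, this holds for some functions outside the AFE class. We do not know whether all such functions are finite-state.

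Finally, our results concern exact functions and worst-case inputs, and they make no claim about trained networks. They do suggest an experiment. Consistency under removals can be used as a training signal, and Theorem 6.1 identifies the tasks for which a fixed number of intermediate results makes that signal asymptotically correct at every step.
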